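# ONE OPTIMAL FLOW CAN SUFFICE: SHARP RATES FOR DECISION-ONLY LEARNING WITH GAUSSIAN FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision-only learning fits a cost model to observed optimal decisions without seeing any costs. Worst-case guarantees count each decision as one example, however large the optimization problem behind it. We determine how much a decision reveals when costs are linear in $d\ge3$ independent Gaussian features per arc and the observed decisions are exactly optimal. For every feasible polytope, one quantity characterizes the sample complexity, up to absolute constants in sample size and accuracy. It measures the cost repair needed to restore optimality after a random perturbation. Every nonzero parameter consistent with the data attains the bound; for minimum-cost flow, these are the zeros of the decision-only residual-cycle hinge. We then compute the rate for $n\times n$ assignment. For large $n$, with $N\le n^{10}$ observed assignments and $d$ at most a small constant times $Nn$, the optimal normalized regret has order

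$$\frac{\min\{(d/N)^{3/2},\,(d/N)^2\}}{n^{3/2}\log n}.$$

Thus a single assignment suffices to learn a number of parameters proportional to $n$. Long cycles are essential for this rate: for bounded $d$, a hinge restricted to cycles of length $o(\sqrt n)$ has zeros with asymptotically larger regret.

# 1 INTRODUCTION

An optimal flow certifies that no cycle in its residual graph has negative cost. GapCycle (Anonymous, 2027) turns these inequalities into a training loss and bounds regret pointwise when the loss has a positive margin built from the true costs. Its decision-only variant needs no true costs, but falls outside that bound. Generalization is left open for both variants.

Inverse optimization provides distribution-free guarantees for learning from decisions (Fatemi et al., 2026; Sakaue, 2026). They decay like $1/N$ in the number of observations and do not improve as the network grows. Yet one flow can certify exponentially many inequalities, most of them slack and all of them dependent. How much can be learned from them, and does the cycle hinge extract all of it?

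We answer both questions for noiseless linear costs with $d\ge 3$ Gaussian features per arc. The answer comes from a classical inverse problem: perturb the costs at random, then measure the smallest correction that makes the original decision optimal again. The squared size of this correction, relative to the perturbation, acts as the number of measurements contained in the decision.

The contributions, all in this model, are: (i) matching upper and lower bounds on sample complexity for every polytope, with the lower bound covering arbitrary learners; (ii) a regret bound for every polytope that improves with its Gaussian width relative to its diameter and eventually decays like $N^{-2}$; and (iii) the order of the optimal regret for large assignment networks, for $d\le Nn/C$ and $N\le n^{10}$, together with a lower bound on the cycle length needed to reach it.

# 2 RELATED WORK

**Optimality-based training.** MOM (Sun et al., 2023), CaVE (Tang & Khalil, 2024), and GapCycle (Anonymous, 2027) train a predictor to place costs in the optimality cone of a reference decision. Distance to this cone is the objective of classical inverse optimization (Ahuja & Orlin, 2001). We show that its Euclidean version also determines the statistical difficulty of the problem.

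**Learning from optimal decisions.** Fatemi et al. (2026) show that, in the worst case, order $d/\varepsilon$ noiseless observations are necessary and sufficient for decision error probability $\varepsilon$. Online methods achieve cumulative regret $O(\sqrt d)$ on bounded action sets (Sakaue, 2026; see also Gupta et al., 2026). These results need no Gaussian assumption. Ours use that assumption to resolve the dependence on the feasible region. When the region is an interval, our problem is learning a halfspace under the uniform distribution, whose rate $d/N$ is due to Long (1995; 2003). In a different model, Fox (2018) estimates preferences in a large matching market from pairwise exchanges.

**Gaussian geometry and random assignment.** We use Gaussian min–max comparison (Gordon, 1988; Thrampoulidis et al., 2015). Our complexity measure is a local analogue of the statistical dimension of Amelunxen et al. (2014), and our variance estimate uses the spectral approach of Chatterjee (2014). For assignment, we use coordinates given by shortest-path potentials and a tree of tight arcs, as Mordant (2026) does to prove a central limit theorem. Our exponents agree with two predictions from statistical physics: low-cost rearrangements of size $\sqrt n$ (Houdayer & Martin, 1998), and cubic growth of cost away from the optimum (Aldous & Percus, 2003). Neither prediction is assumed.

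# 3 DECISION-ONLY LEARNING

## 3.1 Problem Setting: Linear Costs and Decision Regret

Let $\mathcal X\subset\mathbb R^m$ be a polytope with more than one point, such as the feasible flows of a capacitated network. Write $x(c)$ for a vertex minimizing $c^\top x$. It is almost surely unique for Gaussian $c$.

An instance has a feature matrix $Z\in\mathbb R^{m\times d}$ with independent standard normal entries. Its costs are $c=Z\theta^\star$ for an unknown unit vector $\theta^\star$. We assume $d\ge3$. A *learner* sees $N$ independent pairs $(Z_i,x(c_i))$ and returns a policy $\pi$, which may be any measurable map from feature matrices to $\mathcal X$. Its normalized regret on a fresh instance is

$$\operatorname{Reg}(\pi)=\frac{\mathbb E\,[c^\top\pi(Z)-c^\top x(c)]}{w},\qquad w=-\mathbb E\,[c^\top x(c)]>0. \tag{1}$$

Here $w$ is the Gaussian width of $\mathcal X$. For $\theta\ne0$, let $\alpha(\theta)$ be its angle to $\theta^\star$. The regret of $\theta$ means that of the policy $Z\mapsto x(Z\theta)$.

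**Lemma 1** (Regret and angle)**.** *The regret of $\theta$ is $1-\cos\alpha(\theta)$. Every policy $\pi$ determines a unit vector $\theta_\pi$, not depending on $\theta^\star$, such that $\operatorname{Reg}(\pi)\ge\min\{1,\,1-\cos\alpha(\theta_\pi)\}$.*

Upper bounds below hold for every $\theta^\star$. Lower bounds on learners take $\theta^\star$ uniform on the sphere, so they also hold for the worst $\theta^\star$. Norms are Euclidean, and $g$ is an independent standard Gaussian vector. The letter $C$ denotes positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

## 3.2 Zero-Hinge Parameters

The optimality cone of a vertex $x$ is

$$\mathcal K(x)=\{q:\ q^\top(x'-x)\ge0\ \text{ for all }x'\in\mathcal X\}.$$

For a flow $x$, let $a_{\mathcal C}$ be the signed incidence vector of a residual cycle $\mathcal C$. By the negative-cycle criterion, $q\in\mathcal K(x)$ exactly when

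$$\max_{\mathcal C}\big[-a_{\mathcal C}^\top q/|\mathcal C|\big]_+=0.$$

Up to a positive rescaling of $q$, the left side is the full decision-only hinge of GapCycle. For any polytope, we therefore call the nonzero elements of

$$\mathcal V=\{\theta:\ Z_i\theta\in\mathcal K(x(c_i))\ \text{ for }i=1,\dots,N\} \tag{2}$$

*zero-hinge parameters*. For flows, one can be found by linear programming with node potentials, trying the $2d$ normalizations $\theta_j=\pm1$.

## 3.3 Repair Dimension

For a resolution $\tau\in(0,1]$, define the *repair dimension* of an instance and of the sample by

$$D(c,\tau)=\frac{\mathbb E_g\operatorname{dist}\big(c+\tau g,\ \mathcal K(x(c))\big)^2}{\tau^2},\qquad D_N(\tau)=\sum_{i=1}^N D(c_i,\tau). \tag{3}$$

For the cube $[-1,1]^m$, it equals $\sum_e\mathbb E_g[g_e-|c_e|/\tau]_+^2$, a smoothed count of the coordinates within $\tau$ of changing sign. For flows, it accounts for both the slack of residual cycles and their overlap.

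# 4 THEORY

We first show that accuracy $\tau$ becomes attainable when $D_N(\tau)$ reaches order $d$. We then bound the repair dimension through the stability of the optimizer. Appendix A contains all proofs.

## 4.1 Sample Complexity for Every Polytope

**Theorem 1** (Repair dimension determines learnability)**.** *In the model of Section 3.1, the following hold for every $\mathcal X$, $N\ge1$ and $\tau\in(0,1]$.*

*(a) Conditionally on $c_1,\dots,c_N$, if $D_N(\tau)\ge16d$, then with probability at least $1-2e^{-D_N(\tau)/16}$ every zero-hinge parameter has $\alpha(\theta)\le\tau$.*

*(b) Every learner has regret at least $\tau^2/C$ with probability at least $\mathbb P(D_N(\tau)\le d/C)-0.04$.*

**Proof sketch.** Gaussian comparison reduces the existence of a consistent parameter at distance $\tau$ to a comparison between the repair distance and $\sqrt d$. When the repair distance is small, $\mathcal V$ has extent of order $\tau$ in at least half of all directions. Convexity then prevents the posterior, which is uniform on the directions in $\mathcal V$, from concentrating.

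**Corollary 1** (Sample complexity)**.** *Let*

$$N^\star(\tau)=\frac{d}{\mathbb E\min\{d,\,D(c,\tau)\}}.$$

*If $N\ge CN^\star(\tau)$, then with probability at least $0.9$ every zero-hinge parameter has regret at most $\tau^2$. If $N\le N^\star(\tau)/C$, then every learner has regret at least $\tau^2/C$ with probability at least $0.9$.*

In this model, driving the cycle hinge to zero is therefore statistically optimal on every network, up to constants in sample size and regret.

## 4.2 Stable Optima Are Informative

Define

$$\Delta(\tau)=\mathbb E\|x(c+\tau g)-x(c)\|^2,\qquad S(\tau)=\frac{w^2\tau^2}{\Delta(\tau)}. \tag{4}$$

**Proposition 1** (From stability to learning)**.** *Suppose $S(\tau)\ge(\tau/\tau_1)^a$ for $\tau\in[\tau_1,\tau_2]\subset(0,1]$, where $a\in[1,2]$. If $C\tau_1\max\{1,(d/N)^{1/a}\}\le\tau_2$, then with probability at least $0.9$ every zero-hinge parameter satisfies*

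$$\alpha(\theta)\le C\tau_1\min\{(d/N)^{1/a},\ d/N\}.$$

**Proof sketch.** Reoptimizing after a perturbation gains order $w\tau^2$ on average. If the decision moves little while making this gain, the perturbed costs must be far from the original optimality cone.

**Corollary 2** (A bound for every polytope)**.** *In the model of Section 3.1, with probability at least $0.9$ every zero-hinge parameter has regret at most*

$$C\,\frac{\operatorname{diam}(\mathcal X)^2}{w^2}\,\min\{d/N,\ (d/N)^2\}.$$

For assignment, the prefactor has order $1/(n\log n)$. The next section shows that the true dependence on $n$ is polynomially better.

# 5 ASSIGNMENT NETWORKS

Let $\mathcal X$ be the set of doubly stochastic $n\times n$ matrices. These are the flows on the complete bipartite network with unit supplies, demands and capacities.

## 5.1 The Optimal Rate

**Theorem 2** (Learning from optimal assignments)**.** *In the model of Section 3.1, let $n\ge C$ and $3\le d\le Nn/C$, and put*

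$$\mathfrak r=\frac{\min\{(d/N)^{3/2},\ (d/N)^2\}}{n^{3/2}\log n}.$$

*With probability at least $0.9$, every zero-hinge parameter has regret at most $C\mathfrak r$. If also $N\le n^{10}$, every learner has regret at least $\mathfrak r/C$ with probability at least $0.9$.*

In particular, one assignment determines $\theta^\star$ to within an angle of order $(d/n)^{3/4}/\sqrt{\log n}$, and no estimator does better.

Both directions follow from a count of near-optimal assignments. Set $L=\sqrt{2\log n}$. For an assignment $x$, let $R(x)=c^\top(x-x(c))$, and let $\ell(x)$ be the number of rows in which $x$ differs from $x(c)$.

**Proposition 2** (Counting near-optimal assignments)**.** *For $n\ge C$ and standard Gaussian costs, there is an event $\mathcal G$ of probability at least $1-n^{-13}$ such that, for all $t\in(0,1/8]$, $\lambda\ge0$ and integers $\ell_0\ge1$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{x\ne x(c)}e^{-LR(x)/t+\lambda\ell(x)}\Big]\le Ct\sqrt n\;e^{Cn(t^2+\lambda^2)}, \tag{5}$$

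$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{x:\,1\le\ell(x)\le\ell_0}e^{-LR(x)/t}\Big]\le 2\,(e^{Ct\ell_0}-1). \tag{6}$$

**Proof sketch.** Under shortest-path potentials, the tight residual arcs form a random tree. Any other assignment consists of $j$ tree paths joined by $j$ non-tight arcs, each contributing a factor of order $t$. The tree has nearly product weights, so a birthday argument shows that $j$ given branches cover $O(\sqrt{jn})$ vertices.

## 5.2 Long Cycles Are Needed

**Corollary 3** (Short cycles)**.** *In the same model, let $n\ge C$, $N\le n^{10}$ and $\ell_0\ge1$. With probability at least $0.9$, some nonzero parameter violates no residual cycle of at most $2\ell_0$ arcs in any training instance, yet has regret at least $1/(CN^2\ell_0^3\log n)$.*

For bounded $d$, Theorem 2 gives regret of order $1/(N^2n^{3/2}\log n)$. A length-restricted hinge can guarantee this for all its zeros only if it includes cycles of length $\Omega(\sqrt n)$.

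# 6 LIMITATIONS

The results assume a correctly specified linear model, Gaussian arc features and exactly optimal observations. They concern zeros of the full hinge and do not show that training with a bounded cache reaches one. The constants, including the threshold on $n$, are not optimized. Theorem 1 covers every network, but we compute its sharp order only for complete assignment networks.

# 7 CONCLUSION

With noiseless linear costs and Gaussian features, the repair dimension measures what an optimal decision reveals, and zero-hinge parameters use this information optimally. On large assignment networks, one observation gives regret of order $(d/n)^{3/2}/\log n$ for $3\le d\le n/C$. For bounded $d$, the guarantee depends on cycles of length at least of order $\sqrt n$, which gives a statistical reason to separate over all residual cycles.

## REFERENCES

R. K. Ahuja and J. B. Orlin. Inverse optimization. *Operations Research*, 49(5):771–783, 2001.

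D. Aldous and A. G. Percus. Scaling and universality in continuous length combinatorial optimization. *PNAS*, 100:11211–11215, 2003.

D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3(3):224–294, 2014.

Anonymous. GapCycle: Learning from residual cycles for minimum-cost flow. Under review at ICLR, 2027.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

P. Fatemi, H. Maskan, S. Sra, and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

J. T. Fox. Estimating matching games with transfers. *Quantitative Economics*, 9(1):1–38, 2018.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, pp. 84–106, 1988.

A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

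J. Houdayer and O. C. Martin. Droplet phenomenology and mean field in a frustrated disordered system. *Physical Review Letters*, 81:2554, 1998.

P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6(6):1556–1559, 1995.

P. M. Long. An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution. *Information Processing Letters*, 87(5):229–234, 2003.

G. Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.

S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

C. Sun, S. Liu, and X. Li. Maximum optimality margin: A unified approach for contextual linear programming and inverse linear programming. In *ICML*, 2023.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

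B. Tang and E. B. Khalil. CaVE: A cone-aligned approach for fast predict-then-optimize with binary linear programs. In *CPAIOR*, 2024.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *COLT*, 2015.

D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.

# A PROOFS

## A.1 Preliminaries

Besides standard Gaussian concentration, we use three published results.

**(G) Gaussian comparison** (Gordon, 1988; Thrampoulidis et al., 2015). Let the matrix $G$ and the vectors $g,\xi$ have independent standard normal entries. For compact sets $U,Y$ and a fixed vector $z$, put

$$\Psi=\min_{u\in U}\max_{y\in Y}y^\top(z+Gu),\qquad \psi=\min_{u\in U}\max_{y\in Y}\big\{y^\top(z+\|u\|g)+\|y\|\,\xi^\top u\big\}.$$

Then $\mathbb P(\Psi<t)\le2\mathbb P(\psi\le t)$. If $U$ and $Y$ are convex, then also $\mathbb P(\Psi>t)\le2\mathbb P(\psi\ge t)$.

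**(T) Transportation** (Talagrand, 1996). For a closed set $A$, we have $\mathbb E\operatorname{dist}(g,A)^2\le2\log(1/\mathbb P(g\in A))$. This is the transportation inequality applied to the Gaussian measure conditioned on $A$.

**(W) Random forests** (Wilson, 1996). Let $K$ be a finite Markov kernel that reaches a set $U$ almost surely. Draw a spanning forest directed toward the root set $U$, with probability proportional to the product of $K$ over its arcs. The root reached from $k$ has the law of the first point of $U$ visited by the chain started at $k$.

*Proof of Lemma 1.* Put $\hat c=Z\theta/\|\theta\|$. Then $c=\hat c\cos\alpha+g\sin\alpha$ with $g$ independent of $\hat c$, so $\mathbb E[c^\top x(\hat c)]=-w\cos\alpha$. This proves the first claim.

For a general policy, let $\mu=-\mathbb E[Z^\top\pi(Z)]/w$. Then $\operatorname{Reg}(\pi)=1-\mu^\top\theta^\star$. Regret is nonnegative for every unit $\theta^\star$, so $\|\mu\|\le1$. Take $\theta_\pi=\mu/\|\mu\|$, or a fixed unit vector if $\mu=0$. □

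## A.2 Proofs of Theorem 1 and Corollary 1

Stack the instances into one matrix $Z$ and one vector $c$, and let $\mathcal K$ be the product of their optimality cones. Condition on $\theta^\star$ and $c$. The restriction $G$ of $Z$ to $(\theta^\star)^\perp$ remains standard Gaussian.

Let $Y$ be the intersection of the polar cone of $\mathcal K$ with the unit ball. Then $\operatorname{dist}(z,\mathcal K)=\max_{y\in Y}y^\top z$. The variable $F=\operatorname{dist}(c/\tau+g,\mathcal K)$ is 1-Lipschitz in $g$, and $\mathbb EF^2=D_N$, where $D_N=D_N(\tau)$.

**Upper bound.** Almost surely $-\theta^\star\notin\mathcal V$, since otherwise $c_1^\top x$ would be constant on $\mathcal X$. Suppose some element of $\mathcal V$ has angle greater than $\tau\ge\arctan\tau$. By convexity, $\theta^\star+\tau u\in\mathcal V$ for some unit $u\perp\theta^\star$. Thus $\Psi=0$ in (G), with $U$ the unit sphere and $z=c/\tau$.

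Here $\psi\ge F-\|\xi\|$. The right side is $\sqrt2$-Lipschitz. Since $\operatorname{Var}F\le1$ and $D_N\ge16d\ge48$, its mean is at least

$$\sqrt{D_N-1}-\sqrt d\ \ge\ 1+\tfrac12\sqrt{D_N}.$$

Hence $\mathbb P(\Psi<1)\le2\mathbb P(\psi\le1)\le2e^{-D_N/16}$, proving (a).

**Lower bound: width.** Suppose $D_N\le d/C$, and put $s=\tau/\sqrt2$. Define the convex set

$$Q=\{u\perp\theta^\star:\ \|u\|\le\sqrt2,\ \ \theta^\star+su\in\mathcal V\},$$

which contains $0$. Fix a unit vector $e\perp\theta^\star$, and let $U$ be the unit ball of $\{\theta^\star,e\}^\perp$. Apply (G) conditionally on $Ge$, with $z=c/s+Ge$. If $\Psi=0$, then $Q$ contains a point $u$ with $u^\top e=1$.

Choosing $-\xi/\|\xi\|$ in the minimum defining $\psi$ gives

$$\psi\le\big[\operatorname{dist}(c/s+Ge+g,\ \mathcal K)-\|\xi\|\big]_+ .$$

The distance here has the law of $\sqrt2F$, and $\xi$ has dimension $d-2\ge d/3$. Letting $t\downarrow0$ in (G), for small $\eta>0$ we obtain

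$$\mathbb P(\Psi>0)\le2\mathbb P(2F^2>\|\xi\|^2)\le2\mathbb P(\|\xi\|^2\le\eta d)+\frac{4}{C\eta}.$$

The first term is $O(\sqrt\eta)$ uniformly in $d\ge3$. Choose $\eta$ and then $C$ so that the total is at most $0.01$. Averaging over $e$ and applying Markov's inequality shows that the following event $\mathcal E$ has conditional probability at least $0.98$: for at least half of all directions $e$, some $u\in Q$ has $u^\top e=1$.

**Lower bound: posterior.** On $\mathcal E$, take a maximal $10^{-4}$-separated set $u_1,\dots,u_M$ in $Q$. Half of all directions satisfy $u_j^\top e\ge1/2$ for some $j$. Since $\|u_j\|\le\sqrt2$, each such spherical cap has measure at most $\exp(-(d-1)/16)$. Therefore $M\ge\frac12\exp(d/24)$. Also $Q$ contains a unit segment, so $M\ge5000$. Taking the geometric mean gives $M\ge50\exp(d/48)$.

Let $\hat\theta=\theta_\pi$ come from the learner's policy, and put $\alpha_0=10^{-8}\tau$. Let $B$ be the unit ball, and let $A$ be the part of $\mathcal V\cap B$ within angle $\alpha_0$ of $\hat\theta$. Given the data, $\theta^\star$ is uniform on the unit vectors of $\mathcal V$. The posterior probability of $\{\alpha(\hat\theta)\le\alpha_0\}$ is therefore $\operatorname{vol}(A)/\operatorname{vol}(\mathcal V\cap B)$.

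Suppose $\mathcal E$ holds and $\alpha(\hat\theta)\le\alpha_0$. Then $A$ lies within distance $2\alpha_0$ of the line through $\theta^\star$. The sets

$$0.99A+0.01\,(\theta^\star+su_j)/2,\qquad j=1,\dots,M,$$

lie in $\mathcal V\cap B$ and have disjoint projections onto $(\theta^\star)^\perp$. So the posterior probability is at most $0.99^{-d}/M\le0.02$.

The event that $\alpha(\hat\theta)\le\alpha_0$ while its posterior probability is at most $0.02$ has probability at most $0.02$. Consequently,

$$\mathbb P(\alpha(\hat\theta)>\alpha_0)\ge0.98\,\mathbb P(D_N\le d/C)-0.02 .$$

Lemma 1 gives (b). □

*Proof of Corollary 1.* The sum $\sum_i\min\{d,D(c_i,\tau)\}$ has mean $\mu=dN/N^\star(\tau)$ and variance at most $d\mu$. If $\mu/d$ is large, Chebyshev's inequality gives $D_N\ge\mu/2$ with probability at least $0.95$, and Theorem 1(a) applies.

If $\mu/d$ is small enough, Markov's inequality puts the sum below the threshold $d/C<d$ of Theorem 1(b) with probability at least $0.95$. No term is then truncated, so the sum equals $D_N$. □

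## A.3 Estimates for the Repair Dimension

Let $\gamma(c,\tau)=\mathbb P_g(x(c+\tau g)=x(c))$ and $p(\tau)=1-\mathbb E\gamma(c,\tau)$. For $\beta>0$, define the sum over vertices

$$W(\beta,\tau)=\sum_x\exp\big(-\beta\,c^\top(x-x(c))+\beta^2\tau^2\|x-x(c)\|^2\big).$$

**Lemma 2.** *For every polytope and $\tau\in(0,1]$:*

1. *$D(c,\tau)\le2\log(1/\gamma(c,\tau))$.*
2. *If $\tau\le\tau_0\le1$, then $\mathbb E\min\{1,D(c,\tau)\}\ge\tau p(\tau_0)/(56\tau_0)$. Also $p(1)\ge1/4$.*
3. *$\mathbb P\big(D(c,\tau)\ge S(\tau)/7200\big)\ge0.995-9/S(\tau)$.*
4. *$\mathbb ED(c,\tau)\le4\,\mathbb E\log W(\beta,\tau)$ and $\Delta(\tau)\le2(\beta\tau)^{-2}\,\mathbb E\log W(\beta,\tau)$.*

*Proof.* **Part 1.** Apply (T) to the convex set $A=(\mathcal K(x(c))-c)/\tau$.

**Part 2.** If $A$ does not contain the unit ball, it lies in a halfspace $\{y:y^\top e\le1\}$ with $\|e\|=1$. Then $D\ge\mathbb E[g_1-1]_+^2\ge1/14$. If $A$ contains the unit ball, then $g\notin2A$ implies $\operatorname{dist}(g,A)\ge1$. In both cases,

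$$1-\gamma(c,\tau/2)=\mathbb P_g(g\notin2A)\le14\min\{1,D(c,\tau)\}.$$

Convexity of the cones makes $p$ nondecreasing. The process $c\cos s+g\sin s$ is stationary in $s$. For $\tau'\le\tau_0$, divide the angle $\arctan\tau_0$ into at most $2\tau_0/\tau'$ pieces of size at most $\arctan\tau'$. A union bound gives $p(\tau_0)\le(2\tau_0/\tau')p(\tau')$. Take $\tau'=\tau/2$. Finally, $x(c)\ne x(-c)$ almost surely, and a half-turn consists of four angles $\arctan1$. Hence $p(1)\ge1/4$.

**Part 3.** Let $\phi(c)=-c^\top x(c)$, so that $\nabla\phi=-x(c)$ almost everywhere. Write $\hat x=x(c+\tau g)$, and put

$$\Gamma(c)=\mathbb E_g\phi(c+\tau g)-\phi(c)=\mathbb E_g\big[(c+\tau g)^\top(x(c)-\hat x)\big].$$

Every $q\in\mathcal K(x(c))$ has $q^\top(x(c)-\hat x)\le0$. Subtracting the nearest such $q$ from $c+\tau g$ and applying Cauchy–Schwarz gives

$$\Gamma(c)^2\le\tau^2D(c,\tau)\;\mathbb E_g\|\hat x-x(c)\|^2. \tag{7}$$

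By homogeneity, $\mathbb E\Gamma=w(\sqrt{1+\tau^2}-1)\ge w\tau^2/3$.

Expand $\phi=\sum_j\phi_j$ by Hermite degree, and let $\rho=(1+\tau^2)^{-1/2}$. Homogeneity gives $\Gamma=\sum_j(\rho^{j-1}-1)\phi_j$. The coordinates of $\nabla\phi_j$ have degree $j-1$, and $\mathbb E\|\nabla\phi_j\|^2=j\,\mathbb E\phi_j^2$. Therefore

$$\operatorname{Var}\Gamma=\sum_{j\ge1}(1-\rho^{j-1})^2\,\mathbb E\phi_j^2,\qquad \Delta(\tau)=2\sum_{j\ge1}j(1-\rho^{j-1})\,\mathbb E\phi_j^2 .$$

Since $1-\rho^{j-1}\le j\tau^2/2$, we get $\operatorname{Var}\Gamma\le\tau^2\Delta(\tau)/4$. Thus $\Gamma\ge w\tau^2/6$ except with probability at most $9/S(\tau)$. Also $\mathbb E_g\|\hat x-x(c)\|^2\le200\Delta(\tau)$ except with probability at most $0.005$. Substitute both bounds into (7).

**Part 4.** Choose $s>0$ with $1+s^2=\sqrt{1+\tau^2}$, so $s\le\tau$. Let $c_0,g,g'$ be independent standard Gaussians. The pair $(c_0+sg,\,c_0+sg')/\sqrt{1+s^2}$ has the law of $\big(c,\,(c+\tau g)/\sqrt{1+\tau^2}\big)$. Rescaling gives

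$$\mathbb ED(c,\tau)=\frac{1+s^2}{2+s^2}\;\mathbb E\operatorname{dist}\big(c_0/s+g',\ \mathcal K(x(c_0+sg))\big)^2 .$$

Let $P_x=\mathbb P(x(c_0+sg)=x\mid c_0)$. By (T) and Jensen's inequality,

$$\mathbb ED(c,\tau)\le2\,\mathbb E\sum_xP_x\log(1/P_x)\le4\,\mathbb E\log\sum_x\sqrt{P_x}.$$

Put $v=x-x(c_0)$. Optimality of $x$ requires $(c_0+sg)^\top v\le0$, so $P_x\le\exp(-2\beta c_0^\top v+2\beta^2s^2\|v\|^2)$. This proves the first inequality.

For the second, $(c+\tau g)^\top(\hat x-x(c))\le0$ implies

$$e^{\beta^2\tau^2\|\hat x-x(c)\|^2/2}\le\sum_x e^{-\beta(c+\tau g)^\top(x-x(c))+\beta^2\tau^2\|x-x(c)\|^2/2}.$$

The right side has expectation $W(\beta,\tau)$ over $g$. Apply Jensen's inequality. □

## A.4 Proofs of Proposition 1 and Corollary 2

Put $\tau_0=14400\,\tau_1$, and write $z=\tau/\tau_0$.

For $\tau\in[\tau_0,\tau_2]$, Lemma 2(3) gives $D(c,\tau)\ge2z^a$ with probability at least $0.99$. By Markov's inequality, with probability at least $0.98$ this holds for at least half of the instances. Then $D_N(\tau)\ge Nz^a$.

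At $\tau_0$, the same estimate and Lemma 2(1) give $p(\tau_0)\ge0.99(1-1/e)\ge1/2$. For $\tau<\tau_0$, Lemma 2(2) now gives $\mathbb E\min\{1,D\}\ge z/112$. By Chebyshev's inequality, $D_N(\tau)\ge Nz/224$ with probability at least $1-448/(Nz)$.

Choose $z=A\min\{(d/N)^{1/a},d/N\}$ for a large absolute constant $A$. The hypothesis ensures $\tau,\tau_0\le\tau_2$, and $N\max\{z,z^a\}\ge Ad$. In either case, $D_N(\tau)\ge Ad/224$ with probability at least $0.98$. Theorem 1(a) proves Proposition 1. □

For Corollary 2, use $\Delta(\tau)\le\operatorname{diam}(\mathcal X)^2$. Apply Proposition 1 with $a=2$, $\tau_1=\operatorname{diam}(\mathcal X)/w$ and $\tau_2=1$, followed by Lemma 1.

If the size condition of the proposition fails and $d\ge N$, the claim is trivial after enlarging $C$. If it fails and $d<N$, then $\tau_1\ge1/C$. Lemma 2(2) with $\tau_0=1$ gives $N^\star(\tau)\le224d/\tau$, so Corollary 1 bounds the regret by $C(d/N)^2$. □

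## A.5 Proof of Proposition 2

**Step 1: A good event.** Work with the scaled costs $Y_{ik}=Lc_{ik}$. Let $\mathcal G$ be the event that:

- every $|Y_{ik}|\le4L^2$; and
- for every column $k$, at least $n^{0.18}$ rows $i$ satisfy both $Y_{ik}\le-0.9L^2$ and $\min_jY_{ij}\ge-1.1L^2$.

The first condition fails with probability $O(n^{-14})$. For fixed $k$, the rows satisfy the second independently, each with probability $n^{-0.81+o(1)}$. A Chernoff bound gives $\mathbb P(\mathcal G^c)\le n^{-13}$ for large $n$.

Let $f$ be the probability density whose logarithmic derivative is $-y/L^2$, clipped to $[-4,4]$. On $[-4L^2,4L^2]$, it agrees with the density of $Y_{ik}$ up to a factor $1+O(n^{-16})$. On $\mathcal G$, we may therefore take the entries to be independent with density $f$, at the cost of a factor two.

Let $\bar F$ be the survival function of $f$, and let $h=f/\bar F$. Log-concavity makes $h$ nondecreasing. Since $\log f$ is 4-Lipschitz, $h\le4$. The identity $(\log h)'=(\log f)'+h$ gives

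$$0\le(\log h)'\le8\ \text{ everywhere},\qquad(\log h)'\ge0.2\ \text{ on }(-\infty,-0.2L^2]. \tag{8}$$

**Step 2: Dual coordinates.** By symmetry, condition on the identity assignment being optimal. Give the arc $i\to k$ length $Y_{ik}-Y_{ii}$. There are no negative cycles. Fix a root $r$, let $b_i$ be the distance from $i$ to $r$, and put

$$a_i=Y_{ii}+b_i,\qquad s_{ik}=Y_{ik}+b_k-a_i\ge0 .$$

An assignment $x$, viewed as a permutation, has $LR(x)=\sum_is_{i,x(i)}$. Almost surely, each $i\ne r$ has a unique parent $i^+\ne i$ with $s_{ii^+}=0$. These arcs form a tree $T$ directed toward $r$.

Conversely, take any such tree, any $a,b$ with $b_r=0$, and positive values for the remaining off-diagonal $s_{ik}$. They determine a cost matrix with exactly these data. For fixed $T$, this linear change of variables has determinant $\pm1$, because both it and its inverse have integer coefficients.

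Write

$$h_k(a)=h(a-b_k),\qquad\Phi(a)=-\sum_k\log\bar F(a-b_k),\qquad\Phi'=\sum_kh_k .$$

Integrating out the slacks shows that $(T,a,b)$ has density proportional to

$$\prod_ih_i(a_i)\,e^{-\Phi(a_i)}\ \prod_{i\ne r}h_{i^+}(a_i). \tag{9}$$

Given $T$ and $b$, the rows are independent. Given $a_i$ as well, an off-diagonal non-tree slack $s_{ik}$ has density

$$\frac{f(a_i-b_k+s)}{\bar F(a_i-b_k)}\le h_k(a_i)\,e^{4s},\qquad s>0. \tag{10}$$

**Step 3: Nearly product weights.** We have $b_i\le b_k+Y_{ik}-Y_{ii}$. Applying this with $k$ minimizing $b_k$ shows that, on $\mathcal G$, at least $n^{0.18}$ coordinates of $b$ are at most $\min b+0.2L^2$. From now on, drop the indicator of $\mathcal G$ and condition on any $b$ with this property.

Let $\bar a=\min b-0.2L^2$. For $a\le\bar a$, every $k$ satisfies $(\log h_k)'(a)\ge0.2$ and $h_k(a)\le n^{-0.04+o(1)}$. For large $n$,

$$\Phi'(\bar a)\ge n^{0.18}f(-0.4L^2)=n^{0.02+o(1)}\ge25 .$$

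Choose $a^\circ<\bar a$ with $\Phi'(a^\circ)=1$, and set $\nu_k=h_k(a^\circ)$. Then $\nu$ is a probability vector with entries at most $1/2$.

For $u\ge0$, (8) gives

$$e^{-8u}\le\frac{h_k(a^\circ-u)}{\nu_k}\le e^{-0.2u},\qquad\frac{h_k(a^\circ+u)}{\nu_k}\le e^{8u}.$$

In particular, $\Phi(a^\circ)\le5$. Also $\Phi'(a^\circ+u)\ge\min\{e^{0.2u},25\}$, so $\Phi(a^\circ+u)\ge25u-C$. Integrating on both sides of $a^\circ$ shows that, for any list $J$ of one, two or three indices,

$$I(J):=\int e^{-\Phi(a)}\prod_{k\in J}h_k(a)\,da\ \asymp\ \prod_{k\in J}\nu_k. \tag{11}$$

By (9), the probability of $T$ is proportional to $\prod_{i\ne r}K(i,i^+)$, where $K(i,i)=0$ and

$$K(i,k)=\frac{I(i,k)}{\sum_{k'\ne i}I(i,k')}\asymp\nu_k\qquad(k\ne i). \tag{12}$$

By (10) and (11), every off-diagonal non-tree arc satisfies, for $t\le1/8$,

$$\mathbb E\big[e^{-s_{ik}/t}\mid T,b\big]\le2t\,\frac{I(i,i^+,k)}{I(i,i^+)}\le Ct\,\nu_k. \tag{13}$$

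For $i=r$, the same bound holds with the index $i^+$ omitted.

**Step 4: The size of $j$ branches.** Fix vertices $v_1,\dots,v_j$. Let $M$ be the number of vertices on their paths to $r$ in $T$. We claim that, for an absolute constant $C_1$,

$$\mathbb E\big[e^{M^2/(C_1n)}\mid b\big]\le C_1e^j. \tag{14}$$

Reveal the branches in order, one parent at a time. This takes $M-1$ steps. At each step, let $F$ be the vertices already joined to $r$. Let $U$ consist of $F$ and the current unfinished path, whose last vertex is $i$.

The unrevealed arcs, apart from the one leaving $i$, form a forest with root set $U$. The choice $i^+=k$ completes this forest to a tree exactly when $k$ leads to a root in $F$. By (W), its conditional probability is proportional to $K(i,k)q(k)$, where $q(k)$ is the probability that the chain from $k$ first meets $U$ in $F$.

We have $q=1$ on $F$ and $q=0$ on $U\setminus F$. Outside $U$, (12) applied to the step entering $U$ gives $q\asymp\nu(F)/\nu(U)$. The normalizing sum is thus of order

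$$\nu(F)+(1-\nu(U))\frac{\nu(F)}{\nu(U)}=\frac{\nu(F)}{\nu(U)}.$$

Hence there is an absolute $\eta\in(0,1)$ such that the step *closes*, meaning $i^+\in F$, with probability at least $\eta\,\nu(U)$, and moves to any given $k\notin U$ with probability at least $\eta\,\nu_k$. There are at most $j$ closing steps.

Call $k$ heavy if $\nu_k\ge1/(2n)$. Heavy vertices carry at least half of $\nu$. So each step closes or adds a heavy vertex with probability at least $\eta/2$.

If successive trials succeed with conditional probability at least $p$, the probability that $u$ trials occur with at most $z$ successes is at most $e^{z-pu/2}$. Apply this twice to the event $M>2u$, for an integer $u\le n$. Except with probability at most $e^{j-\eta u/8}$, the first $u$ steps add at least $\eta u/8$ heavy vertices. Each later step then closes with probability at least $\eta^2u/(16n)$. Therefore

$$\mathbb P(M>2u\mid b)\le e^{j-\eta u/8}+e^{j-\eta^2u^2/(32n)}\le2e^{j-\eta^2u^2/(32n)}.$$

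Integrating this tail proves (14).

**Step 5: Summation.** Every nontrivial cycle of a permutation uses a non-tree arc. Suppose $x$ uses $j\ge1$ off-diagonal non-tree arcs. Removing them splits its moved vertices into $j$ disjoint directed paths of $T$, some possibly single vertices. Let their first vertices be $v_1,\dots,v_j$ and their sizes be $\ell_1,\dots,\ell_j$. Then $\sum_i\ell_i=\ell(x)\le M$.

The removed arcs leave distinct rows and enter $v_1,\dots,v_j$. By (13) and independence of the rows,

$$\mathbb E\big[e^{-LR(x)/t}\mid T,b\big]\le(Ct)^j\prod_{i=1}^j\nu_{v_i}.$$

A set of $j$ paths has $j!$ orderings and can be joined into a permutation in at most $j!$ ways. We may therefore sum over ordered starting vertices and sizes, which determine the paths. There are $\binom Mj$ positive size vectors with sum at most $M$. Since $\nu$ sums to one, the conditional expectation of the sum in (5) is at most

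$$\sum_{j\ge1}\frac{(Ct)^j}{j!}\ \max_{v_1,\dots,v_j}\mathbb E\big[M^je^{\lambda M}\mid b\big].$$

Use the elementary bounds

$$M^j\le(C_1nj)^{j/2}e^{M^2/(2C_1n)},\qquad\lambda M\le\frac{C_1n\lambda^2}2+\frac{M^2}{2C_1n},\qquad j^j\le e^jj!.$$

Together with (14), they bound the sum by

$$Ce^{Cn\lambda^2}\sum_{j\ge1}\frac{(Ct\sqrt n)^j}{\sqrt{j!}}.$$

Cauchy–Schwarz gives $\sum_{j\ge1}z^j/\sqrt{j!}\le\sqrt2\,ze^{z^2}$, which proves (5).

For (6), the same enumeration gives $\sum_{j\ge1}(Ct)^j\binom{\ell_0}j\le e^{Ct\ell_0}-1$. The factor two comes from Step 1. □

## A.6 Proofs of Theorem 2 and Corollary 3

Put $\sigma=L\tau$ and $y=\sigma n^{3/4}$, and assume $\sigma\le8^{-3/2}$. For assignments, $\|x-x(c)\|^2=2\ell(x)$. With $\beta=L/t$, the quantity $W(\beta,\tau)-1$ is therefore the sum in (5), with $\lambda=2\sigma^2/t^2$. Choose

$$(t,\lambda)=\begin{cases}(\sigma^{2/3},\ 2\sigma^{2/3}),&y\ge1,\\[2pt] (y/\sqrt n,\ 2/\sqrt n),&y<1.\end{cases}$$

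Apply Jensen's inequality on $\mathcal G$, and use $\log W\le\log n!+\lambda n\le n^2$ outside it. This gives

$$\mathbb E\log W(\beta,\tau)\le C\max\{y,y^{4/3}\}+n^{-11}. \tag{15}$$

**Upper bound.** Assigning each row in turn to its cheapest remaining column shows that $w\ge nL/C$. For $y\ge1$, Lemma 2(4) and (15) give $\Delta(\tau)\le Cn\sigma^{2/3}$. Hence

$$S(\tau)\ge\frac{n^2\sigma^2}{Cn\sigma^{2/3}}=\frac{y^{4/3}}C .$$

Apply Proposition 1 with $a=4/3$, $\tau_1=C/(Ln^{3/4})$ and $\tau_2=8^{-3/2}/L$. Its size condition follows from $n\ge C$ and $d\le Nn/C$. We obtain $\alpha(\theta)\le C\sqrt{\mathfrak r}$, and Lemma 1 bounds the regret.

**Lower bound.** Take $y=\epsilon\min\{(d/N)^{3/4},d/N\}$ for a small absolute $\epsilon>0$. Then $\max\{y,y^{4/3}\}\le\epsilon d/N$. Lemma 2(4), (15) and $N\le n^{10}$ give

$$\mathbb ED_N(\tau)\le C\epsilon d+4/n .$$

For small $\epsilon$ and large $n$, the event in Theorem 1(b) therefore has probability at least $0.95$. Since $\tau^2=\epsilon^2\mathfrak r/2$, Theorem 2 follows. □

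*Proof of Corollary 3.* Fix a unit vector $u\perp\theta^\star$, and let $\theta=\theta^\star+\tau u$. On each training instance, its predicted costs have the form $c+\tau g$.

A residual cycle of at most $2\ell_0$ arcs leads to an assignment $x$ with $\ell(x)\le\ell_0$. Set $t=\sigma\sqrt{\ell_0}$. Given $c$, the probability that this cycle is violated is at most

$$\exp\big(-LR(x)/t+\sigma^2\ell(x)/t^2\big)\le e\cdot e^{-LR(x)/t}.$$

By (6), some such cycle is violated in the sample with probability at most

$$N\Big(2e\big(e^{C\sigma\ell_0^{3/2}}-1\big)+n^{-13}\Big).$$

This is at most $0.1$ when $\sigma$ is a sufficiently small constant multiple of $1/(N\ell_0^{3/2})$. By Lemma 1, the regret of $\theta$ is $1-(1+\tau^2)^{-1/2}\ge\tau^2/4$. Substituting $\tau=\sigma/L$ gives the claim. □
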